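# AN ASYMPTOTICALLY TIGHT LOWER BOUND, UNDER SETH, FOR CONCAVE COST FLOWS WITH A FIXED NUMBER OF NONLINEAR ARCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single source uncapacitated minimum cost flow problem with $k$ nonlinear arcs, whose costs are explicit concave polynomials of bounded degree, can be solved with exponent $k+O(1)$ in the size of the network. Assuming the Strong Exponential Time Hypothesis, we show that exponent $(1-\varepsilon)k$ is impossible once $k$ and the degree exceed constants depending on $\varepsilon$. The same holds for the production-transportation problem with $k$ factories and separable costs.

## 1. The Problem

Consider a directed network with one source, $m$ sinks with demands $d_j>0$, and no capacities. The arc costs are nondecreasing and concave, and all but $k$ of them are linear. As in Tuy [17], FP($k$) denotes the problem of meeting the demands at least cost. Suppose the nonlinear arcs lead from the source to $r=k$ factories, and each factory is joined to each sink, or *customer*, by a linear arc. Then we obtain the separable production-transportation problem

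$$
\begin{aligned}
\mathrm{PTP}(r)\qquad \min\ & \sum_{i=1}^r h_i(y_i)+\sum_{i,j}c_{ij}x_{ij}\\
\text{s.t. }& \sum_{j=1}^m x_{ij}=y_i,\qquad \sum_{i=1}^r x_{ij}=d_j,\qquad x_{ij}\ge 0 .
\end{aligned}
$$

Production-transportation is NP-hard when $r$ is part of the input [7]. For fixed $k$ and $r$, Tuy, Ghannadan, Migdalas and Värbrand [18], [19] gave strongly polynomial algorithms. Tuy [17] later gave a simpler one, which compares at most $(m+1)^{r(r-1)/2}$ solutions of PTP($r$). Approximation algorithms for quadratic costs are studied in [4].

We ask how small the exponent of an exact algorithm can be when the costs are written out in the input. Put $D=\sum_j d_j$. A *cost of degree $e$* is a rational polynomial of degree at most $e$ that vanishes at $0$ and is nondecreasing and concave on $[0,D]$. It is taken to be constant beyond $D$. Let $L$ be the largest bit length of a number in the input. Time is measured in bit operations, and constant factors and exponents of $L$ may depend on $r$, $k$ and $e$.

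A standard count of the cells used in [17] already makes the exponent linear.

**Proposition 1.** *For fixed $r,k,e$ and costs of degree $e$, PTP($r$) can be solved in time $m^{r+O(1)}L^{O(1)}$, and FP($k$) on a network with $E$ arcs in time $E^{k+O(1)}L^{O(1)}$. The additive constants in the exponents of $m$ and $E$ are absolute.*

*Proof.* Let $t_i$ be the slope of $h_i$ at an optimal solution. By concavity, assigning each customer $j$ to a factory that minimizes $t_i+c_{ij}$ is again optimal. It therefore suffices to try one assignment for each open cell cut out by the hyperplanes $t_u+c_{uj}=t_v+c_{vj}$. After normalizing $t_r=0$, these are $O(m)$ hyperplanes in dimension $r-1$. Their $O(m^{r-1})$ cells can be listed within the stated time [5].

For FP($k$), linearize in the same way, so that any routing along shortest paths is optimal. Use the source and the heads of the nonlinear arcs as factories. Let $t_i$ be the distance from the source to $i$, and $c_{ij}$ the distance from $i$ to $j$ along linear arcs. Besides the cell, we need only guess the sequence of nonlinear arcs on a shortest path to each factory. The number of such guesses depends on $k$ alone. □

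The Strong Exponential Time Hypothesis (SETH) [8] asserts that for every $\delta>0$ there is a $w$ such that satisfiability of formulas with $n$ variables and clauses of length $w$ cannot be decided in time $O(2^{(1-\delta)n})$. We prove that under this hypothesis the coefficient of $r$ and $k$ in Proposition 1 cannot be lowered.

**Theorem.** *Assume SETH. For every $\varepsilon\in(0,1)$ there are integers $e$ and $r_0$ such that, for each fixed $r\ge r_0$, no algorithm solves PTP($r$) with costs of degree $e$ in time $m^{(1-\varepsilon)r}L^{O(1)}$. Consequently, for each fixed $k\ge r_0$, no algorithm solves FP($k$) with costs of degree $e$ in time $E^{(1-\varepsilon)k}L^{O(1)}$.*

We know of no published lower bound on these exponents. Counting function evaluations cannot give this one, because $e+1$ values determine a cost.

Two difficulties arise in obtaining the sharp coefficient. First, a factory stores about $\log m$ bits of a truth assignment, so only $o(r)$ factories can be spared to check all the clauses. Second, concavity forces large negative quadratic terms into the costs of these factories, and the transportation costs must cancel them. Section 2 gives a condition under which this cancellation is possible. Sections 3 and 4 encode formulas so that the condition holds.

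Several ingredients come from earlier work. Concave quadratics that take the same value at many vertices were used by Pardalos and Vavasis [14]. Packing many tests into a few numbers by Chinese remaindering, and then guessing their sum, is due to Williams [20] and was refined by Chen [3]. Codes from number fields go back to Lenstra [11]. To our knowledge, number fields were first used to keep the dimension constant in a reduction from satisfiability by Saha, Xu and Ye [16], for the furthest pair problem. We use the ideas of these papers but none of their results.

## 2. An Auxiliary Low Rank Problem

Fix integers $\rho,J\ge1$ and $e\ge2$. An instance of the auxiliary problem LR consists of an integer $N\ge1$, a set $A\subset\{0,\dots,N\}$, rational numbers $\lambda_{\beta i}$ ($\beta\le J$, $i\le\rho$), a rational polynomial $F$ of degree at most $e$ in $J$ variables, and tables of functions $\ell_\beta:A\to\mathbb Q$. The functions must satisfy

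$$
z-z'=z''-z'''\ \Longrightarrow\ \ell_\beta(z)-\ell_\beta(z')=\ell_\beta(z'')-\ell_\beta(z''') \tag{1}
$$

for all $z,z',z'',z'''\in A$. For $z=(z_1,\dots,z_\rho)\in A^\rho$ put

$$
U_\beta(z)=\sum_{i=1}^{\rho}\lambda_{\beta i}\,\ell_\beta(z_i),\qquad U=(U_1,\dots,U_J). \tag{2}
$$

The question is whether $F(U(z))<0$ for some $z\in A^\rho$.

**Proposition 2.** *Let $r=\rho+(2J+1)^e$. From an instance of LR with numbers of at most $L$ bits one can construct $\rho N+1$ instances of PTP($r$), each with a rational threshold $\theta$, such that the answer is yes if and only if one of them has optimal value below its threshold. They have $m=r(r-1)N$ customers, costs of degree $e$, and numbers of $(L+\log N)^{O(1)}$ bits. The construction takes time $N^{O(1)}L^{O(1)}$, with an absolute exponent of $N$.*

*Proof.* We build one instance for each $S\in\{0,\dots,\rho N\}$. It tests the vectors $z$ with $\sum z_i=S$.

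The vertices of the feasible set are the *assignments*, in which each customer is served by one factory. We describe a customer by its demand $d_j$ and its *bills* $d_jc_{uj}$. Write $f$ for the objective minus $\theta$. The factories $i\le\rho$ are called *rows*, and the factories $a>\rho$ are called *checkers*.

*Step 1: an instance with many optima.* For each pair of factories $u<v$, create $2N$ customers $(u,v,p)$, $-N<p\le N$, of demand $1$. The bill of $(u,v,p)$ is $0$ at $u$, is $p-\frac12$ at $v$, and is $2m^2$ elsewhere. Put

$$
y^0=(r-1)N,\qquad h_u(y)=-\frac{(y-y^0)^2}{2r},\qquad \theta=-\binom r2\frac{N^2}2 .
$$

The costs will be made nonnegative and nondecreasing at the end.

Call an assignment *sorted* if for each $u<v$ there is an integer $\kappa_{uv}\in[-N,N]$ such that $v$ serves the customers $(u,v,p)$ with $p\le\kappa_{uv}$ and $u$ serves the others. Their bills add up to $(\kappa_{uv}^2-N^2)/2$. With $\kappa_{vu}=-\kappa_{uv}$ and $\kappa_{uu}=0$ we have $y_u=y^0-\sum_v\kappa_{uv}$. Hence

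$$
f=\frac12\sum_{u<v}\kappa_{uv}^2-\frac1{2r}\sum_u\Big(\sum_v\kappa_{uv}\Big)^2
=\frac1{2r}\sum_{u<v<w}(\kappa_{uv}+\kappa_{vw}+\kappa_{wu})^2, \tag{3}
$$

as one sees by expanding the squares.

An assignment that uses a bill $2m^2$ has $f\ge 2m^2-mN-m^2/2\ge1$. Any other unsorted assignment can be sorted without changing $y$, and this saves at least $1$. So $f=0$ exactly at the sorted assignments with

$$
\kappa_{uv}=z_u-z_v\quad\text{for all }u,v,\qquad\text{where } z_u=\kappa_{ur}. \tag{4}
$$

At all other assignments, $f\ge 1/(2r)$.

*Step 2: selecting optima.* A *pair function* is an expression $\sum_{u<v}\varphi_{uv}(\kappa_{uv})$ with arbitrary tables $\varphi_{uv}$. We can add it to the value of $f$ at all sorted assignments: add $\varphi_{uv}(p)-\varphi_{uv}(p-1)$ to the bill of $(u,v,p)$ at $v$, and subtract $\sum\varphi_{uv}(-N)$ from $\theta$. At any assignment, this changes $f$ by $O(m)$ times the largest absolute value of a table entry.

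Call an assignment *admissible* if it is sorted, satisfies (4), and has $z_a=0$ for all checkers, $z_i\in A$ for all rows, and $\sum_i z_i=S$. Every $z\in A^\rho$ with sum $S$ gives such an assignment. Consider the pair function

$$
\sum_{\rho<a<r}\mathbf 1[\kappa_{ar}\ne0]+\sum_{i\le\rho}\mathbf 1[\kappa_{ir}\notin A]
+\Big(\rho\sum_{i\le\rho}\kappa_{ir}^2-\sum_{i<j\le\rho}\kappa_{ij}^2-2S\sum_{i\le\rho}\kappa_{ir}+S^2\Big).
$$

Under (4), the expression in parentheses is $(\sum_i z_i-S)^2$. Add $\delta_1$ times this pair function, where $0<\delta_1\le1/(4r)$ is so small that $f$ changes by at most $1/(4r)$ at every assignment. Now $f=0$ at the admissible assignments and $f\ge\delta_1$ at all others.

*Step 3: sending $U$ to the checkers.* There are at most $(2J+1)^e$ vectors $\mu\in\mathbb Z^J$ with $\sum_\beta|\mu_\beta|\le e$. Label the checkers by such vectors $\mu_a$, using each nonzero vector exactly once and $0$ for the remaining checkers. The family of labels is invariant under changing the sign of a coordinate. Therefore

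$$
\sum_a\langle\mu_a,U\rangle^2=\sum_\beta\Big(\sum_a\mu_{a\beta}^2\Big)U_\beta^2 . \tag{5}
$$

For a row $i$ and a checker $a$, let $\omega_{ai}(p)=\sum_\beta\mu_{a\beta}\lambda_{\beta i}\ell_\beta(p)$ if $p\in A$, and $\omega_{ai}(p)=0$ otherwise. Keeping all bills fixed, change the demand of $(i,a,p)$ to

$$
1+\delta_2\big(\omega_{ai}(p)-\omega_{ai}(p-1)\big).
$$

At an admissible assignment the outputs become

$$
y_a=y^0+S+\delta_2\langle\mu_a,U(z)\rangle,\qquad
y_i=y^0+S-rz_i+\delta_2\sum_a\big(\omega_{ai}(N)-\omega_{ai}(z_i)\big). \tag{6}
$$

The resulting change in $f$ is a sum of functions of single coordinates $z_i=\kappa_{ir}$, minus $\delta_2^2/(2r)$ times (5). Expand each $U_\beta^2$ by (2), and use

$$
2\ell_\beta(z_i)\ell_\beta(z_j)=\ell_\beta(z_i)^2+\ell_\beta(z_j)^2-\big(\ell_\beta(z_i)-\ell_\beta(z_j)\big)^2 .
$$

By (1), the last square depends only on $\kappa_{ij}=z_i-z_j$. Thus, on admissible assignments, the change in $f$ agrees with a pair function whose entries are polynomials in $\delta_2$ without constant term. Subtract this pair function.

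Choose $\delta_2>0$ so small that all demands remain positive and the whole of Step 3 changes $f$ by at most $\delta_1/4$ at every assignment. Again $f=0$ at the admissible assignments.

*Step 4: evaluating $F$.* The polarization identity

$$
j!\,U_{\beta_1}\cdots U_{\beta_j}=\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\Big(\sum_{l\in I}U_{\beta_l}\Big)^j
$$

gives univariate rational polynomials $G_a$ of degree at most $e$ with $F(U)=\sum_aG_a(\langle\mu_a,U\rangle)$. Add

$$
\delta_3\,G_a\big((y-y^0-S)/\delta_2\big)
$$

to $h_a(y)$. Choose $\delta_3>0$ so small that each $h_a$ remains concave on $[0,D]$ and $f$ changes by at most $\delta_1/4$ at every assignment.

By (6), $f=\delta_3F(U(z))$ at the admissible assignments, while $f\ge\delta_1/2$ at the others. A concave function attains its minimum at a vertex. Hence the optimal value is below $\theta$ if and only if $F(U(z))<0$ for some $z\in A^\rho$ with sum $S$.

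Finally, add one large constant to all unit costs $c_{uj}$, add one steep linear function to all $h_u$, and delete the constant terms of the $h_u$. Since the total shipment is always $D$, every feasible value shifts by the same amount. We shift $\theta$ by that amount too. The costs now have the required form.

Each requirement on $\delta_1,\delta_2,\delta_3$ is met by an explicit negative power of $2$ whose length is polynomial in $L$, $\log N$ and the lengths of the preceding parameters. Each table can be filled by examining at most $|A|^2$ pairs and $O(N)$ indices. The bounds on size and time follow. □

## 3. Construction of the Number Fields

Let $r\ge2$. Let $\mathcal R$ consist of the $4r^2$ smallest primes congruent to $1$ modulo $4$. Let $\mathcal P$ consist of the $g=2r^4$ smallest primes greater than $\max\mathcal R$. Denote the products of these two sets by $\Delta$ and $Q$, respectively. Every prime in $\mathcal P$ exceeds $r^2$, and the prime number theorem for progressions gives

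$$
\log\Delta=O(r^2\log r),\qquad \log Q=O(g\log r). \tag{7}
$$

Logarithms are to base $2$.

Call a number field of degree $\nu$ *suitable* if it is totally real, its discriminant is at most $\Delta^\nu$, and every $p\in\mathcal P$ is unramified in it and has at least $\nu/2$ prime divisors. Such fields are obtained by a known method, that of cutting towers [6].

**Proposition 3.** *For every $j$ there is a chain $\mathbb Q=K_0\subset\dots\subset K_j$ of quadratic extensions in which every field is suitable.*

*Proof.* Put $t=4r^2$. Let $\Gamma$ be the Galois group of the maximal totally real pro-$2$ extension of $\mathbb Q$ unramified outside $\mathcal R$. We use two classical results [10, Chapters 7 and 11]. By Shafarevich's formulas, $\Gamma$ has generator rank $t$ and relation rank at most $t$. By the Golod–Shafarevich theorem, a finite $2$-group of generator rank $t$ has relation rank greater than $t^2/4$.

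For each $p\in\mathcal P$, impose the relation that a Frobenius element at $p$ has square $1$. Squares lie in the Frattini subgroup, so the quotient still has generator rank $t$. Its relation rank is at most $t+g\le t^2/4$, so it is infinite. Its finite quotients are $2$-groups, and they give arbitrarily long chains of quadratic extensions, all Galois over $\mathbb Q$.

In these fields the primes of $\mathcal P$ are unramified and have residue degree at most $2$. Ramification at the odd primes of $\mathcal R$ is tame, so each of them divides the discriminant to a power smaller than the degree. □

Let $K$ be a suitable field of degree $\nu$, with ring of integers $\mathcal O$. Through its real embeddings $\sigma$, we regard $\mathcal O$ as a lattice in $\mathbb R^\nu$. Put

$$
\|\alpha\|^2=\sum_\sigma\sigma(\alpha)^2=\operatorname{Tr}(\alpha^2),\qquad M(\alpha)=\prod_\sigma\big(1+|\sigma(\alpha)|\big).
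$$

A nonzero algebraic integer has field norm at least $1$ in absolute value. The inequality of arithmetic and geometric means therefore gives

$$
\|\alpha\|\ge\sqrt\nu\qquad(0\ne\alpha\in\mathcal O). \tag{8}
$$

The dual lattice is the inverse different. Its nonzero elements have absolute field norm at least $\Delta^{-\nu}$, and hence length at least $\sqrt\nu/\Delta$. Banaszczyk's theorem [1] bounds the product of the covering radius and the shortest nonzero dual length by $\nu/2$. Thus, as in [2],

$$
\operatorname{dist}(u,\mathcal O)\le\tfrac12\Delta\sqrt\nu\qquad(u\in\mathbb R^\nu). \tag{9}
$$

In particular, the vectors of $\mathcal O$ of length at most $\Delta\sqrt\nu$ span $\mathbb R^\nu$, since they include those defining the facets of the Voronoi cell.

We store $K$ as the multiplication table of a basis of $\mathcal O$ that is LLL-reduced for the integral form $\operatorname{Tr}(\alpha^2)$. Its elements have length at most $2^\nu\Delta\sqrt\nu$, so the table has size polynomial in $\nu$ and $\log\Delta$.

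**Proposition 4.** *Given a suitable field and an integer $X\ge1$, one can compute in time $(\Delta^\nu X)^{O(1)}$ a list of at most $10^\nu X^2$ elements of $\mathcal O$ that contains every $\alpha\in\mathcal O$ with $M(\alpha)\le X$. Their coordinates have bit length polynomial in $\nu$, $\log\Delta$ and $\log X$.*

*Proof.* Given such an $\alpha$, round each $2\sigma(\alpha)$ to a nearest integer $u_\sigma$. Then $\prod_\sigma(1+|u_\sigma|)\le2^\nu X$. The number of integer vectors satisfying this inequality is at most

$$
(2^\nu X)^2\Big(\sum_{j\in\mathbb Z}(1+|j|)^{-2}\Big)^\nu\le10^\nu X^2,
$$

and they can be enumerated coordinate by coordinate.

The distance from $u/2$ to $\alpha$ is at most $\sqrt\nu/4$. By (8), its distance to every other lattice point is at least $3\sqrt\nu/4$. So it suffices to list a closest lattice point to each $u/2$. Because of this margin, rational approximations of the embeddings to polynomially many bits are enough. A closest point in a rational lattice of rank $\nu$ can be found deterministically in time $2^{O(\nu)}$ times a polynomial in the input length [13]. □

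**Proposition 5.** *For every power $\nu$ of $2$ one can compute, in time $(Q\Delta)^{O(\nu)}$ with an absolute implied constant, a suitable field of degree $\nu$, the decomposition*

$$
\mathcal O/Q\mathcal O\cong\prod_{\mathfrak p\mid Q}\mathcal O/\mathfrak p, \tag{10}
$$

*and a representative of length at most $\frac12Q\Delta\sqrt\nu$ for each class modulo $Q\mathcal O$.*

*Proof.* Let $K\subset K'$ be suitable fields of degrees $\nu_0$ and $2\nu_0$. By the spanning property, there is an algebraic integer $\gamma\in K'\setminus K$ of length at most $\Delta\sqrt{2\nu_0}$. Let $\bar\gamma$ be its conjugate over $K$, and put $\alpha=(\gamma-\bar\gamma)^2$. Then $\alpha$ is a totally positive integer of $K$, we have $K'=K(\sqrt\alpha)$, and $\operatorname{Tr}_{K/\mathbb Q}\alpha\le4\nu_0\Delta^2$. Hence, in $K$,

$$
M(\alpha)\le X_0:=(1+4\Delta^2)^{\nu_0}.
$$

To find all suitable quadratic extensions of $K$, apply Proposition 4 with $X_0$ and keep the nonsquares $\alpha$ of absolute field norm at most $X_0$. The order $\mathcal O[\sqrt\alpha]$ has discriminant of absolute value $\Delta^{O(\nu_0)}$, which we factor by trial division. Given an order and the factorization of its discriminant, the maximal order can be computed in polynomial time [12, Section 4]. Testing for squares, finding the signature and approximating the embeddings are standard polynomial-time computations. The primitive idempotents modulo $Q$, and with them (10), can be found by exhaustive search. We can therefore test suitability and reduce the basis within time $(Q\Delta)^{O(\nu_0)}$.

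Start from $\mathbb Q$ and repeat this procedure for every suitable field found. By Proposition 3, the search reaches degree $\nu$. It visits at most $\Delta^{O(1+2+4+\dots+\nu)}=\Delta^{O(\nu)}$ fields.

The representatives exist by (9), scaled by $Q$. They satisfy $M(\alpha)\le(1+Q\Delta)^\nu$, so one more application of Proposition 4 finds them. □

## 4. Construction of the Hard Instances

Fix $\varepsilon\in(0,1)$. The sparsification lemma [9] states that, for every $\delta>0$ and $w$, a formula with $n$ variables and clauses of length $w$ can be written in time $2^{\delta n}n^{O(1)}$ as a disjunction of at most $2^{\delta n}$ such formulas with $O(n)$ clauses each. Hence SETH gives constants $w,C$ for which satisfiability with at most $Cn$ clauses of length $w$ cannot be decided in time

$$
O\big(2^{(1-\varepsilon^2/2)n}\big). \tag{11}
$$

Shorter clauses are filled up by repeating a literal. Put

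$$
b=\lceil1/\varepsilon\rceil,\qquad H=2^b,\qquad e=2wH,
$$

$$
T=\lceil2C\log^2r\rceil+(2b)^w,\qquad J=wT,\qquad \rho=r-(2J+1)^e .
$$

Note that $e$ does not depend on $r$, and that $r-\rho=(\log r)^{O(1)}$. We take $r$ large enough that $\rho\ge r/2$ and

$$
TH^{wH}<r^2 . \tag{12}
$$

From now on, constants implied by $O(\cdot)$ depend only on $\varepsilon$, the notation $\operatorname{poly}(n)$ stands for a polynomial that may also depend on $r$, and $n$ is large in terms of $r$.

Choose a power $\nu$ of $2$ with

$$
n/\log^2r\le g\nu<2n/\log^2r, \tag{13}
$$

and apply Proposition 5. There are at least $g\nu/2$ prime ideals in (10). By (7),

$$
(Q\Delta)^{O(\nu)}=2^{O(n/\log r)}. \tag{14}
$$

Let a formula be given. Group its variables into blocks of $b$, and read each block as a digit in $\{0,\dots,H-1\}$. After adding unused variables, a truth assignment becomes an array $\xi=(\xi_{ij})$ of digits with $\rho$ rows and $s=\lceil n/(b\rho)\rceil$ columns. Its rows $\xi_i$ lie in $\Omega=\{0,\dots,H-1\}^s$.

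The *type* of a clause lists, for each of its $w$ literals, the sign of the literal and the position of its variable within a digit. There are at most $(2b)^w$ types. By (13), the clauses can be divided into at most $T$ nonempty batches, each containing at most $g\nu/2$ clauses of one type. Repeat a batch if necessary to obtain exactly $T$. For each batch $\tau$, choose a surjection from the prime ideals $\mathfrak p\mid Q$ onto its clauses.

Let $\beta$ range over the $J$ pairs $(\tau,l)$ with $\tau\le T$ and $l\le w$. Consider the clause of batch $\tau$ attached to $\mathfrak p$. Let $i(\beta,\mathfrak p)$ and $j(\beta,\mathfrak p)$ be the row and column of the digit that contains its $l$-th variable. Define $\lambda_{\beta i}\in\mathcal O$, and $\ell_\beta(u)\in\mathcal O$ for $u\in\Omega$, as the representatives from Proposition 5 that satisfy

$$
\lambda_{\beta i}\equiv\mathbf 1[i=i(\beta,\mathfrak p)],\qquad \ell_\beta(u)\equiv u_{j(\beta,\mathfrak p)}\pmod{\mathfrak p}\qquad\text{for all }\mathfrak p\mid Q. \tag{15}
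$$

Then

$$
U_\beta(\xi):=\sum_{i=1}^\rho\lambda_{\beta i}\ell_\beta(\xi_i)\equiv\xi_{i(\beta,\mathfrak p),\,j(\beta,\mathfrak p)}\pmod{\mathfrak p}. \tag{16}
$$

Let $B_{\tau l}$ be the set of the $H/2$ digit values that make the $l$-th literal of a clause in batch $\tau$ true. This set depends only on the type of the batch. Define the integer polynomial

$$
V(U)=\sum_{\tau=1}^T\ \prod_{l=1}^w\ \prod_{a\in B_{\tau l}}(U_{\tau l}-a)^2,
$$

which has degree $wH$.

**Proposition 6.** *One can compute in time $2^{O(n/\log r)}$ a set $\mathcal V\subset\mathcal O$ such that $\xi$ satisfies the formula if and only if $V(U(\xi))\in\mathcal V$.*

*Proof.* Fix $\mathfrak p\mid Q$. By (16), $V(U(\xi))$ is congruent modulo $\mathfrak p$ to a sum of $T$ rational integers in $[0,H^{wH}]$. The $\tau$-th of them is zero exactly when the clause of batch $\tau$ attached to $\mathfrak p$ is satisfied. By (12), their sum is smaller than the characteristic of $\mathcal O/\mathfrak p$. So $V(U(\xi))\in\mathfrak p$ if and only if all these $T$ clauses are satisfied. By (10), $\xi$ satisfies the formula if and only if $V(U(\xi))\in Q\mathcal O$.

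Next we bound the size of this value. For any $\xi$ and any embedding $\sigma$, put

$$
W_\sigma=1+\sum_{\beta,i}\Big(\sigma(\lambda_{\beta i})^2+\sigma(\ell_\beta(\xi_i))^2\Big).
$$

Then $|\sigma(U_\beta(\xi))|\le W_\sigma$, and therefore

$$
1+|\sigma(V(U(\xi)))|\le2T(2HW_\sigma)^{wH}.
$$

The mean of the numbers $W_\sigma$ is at most $1+Jr(Q\Delta)^2$. By the inequality of arithmetic and geometric means,

$$
M\big(V(U(\xi))\big)\le X:=\Big(2T\big(2H(1+Jr(Q\Delta)^2)\big)^{wH}\Big)^{\nu}=(Q\Delta)^{O(\nu)}.
$$

Let $\mathcal V$ consist of the multiples of $Q$ in the list of Proposition 4 for this $X$. The time bound follows from (14). □

It remains to number the possible rows by integers so that (1) holds, without using an interval much longer than $|\Omega|$. The argument follows Ruzsa's method of modelling a set with few sums [15]. It succeeds because $\log\Delta$ is much smaller than $g/r$.

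**Proposition 7.** *One can compute in time $2^{O(n/r)}$ an injection $z:\Omega\to\{0,\dots,N\}$ such that*

$$
\log N\le\Big(1+\frac1b\Big)\frac n\rho+O\Big(\frac{n\log r}{r^2}\Big), \tag{17}
$$

*and $\ell_\beta(u)-\ell_\beta(u')$ depends only on $z(u)-z(u')$, for every $\beta$.*

*Proof.* Write $\ell=(\ell_\beta)_\beta:\Omega\to\mathcal O^J$, and let

$$
Z=\big\{\ell(u)-\ell(u')-\ell(u'')+\ell(u''')\ :\ u,u',u'',u'''\in\Omega,\ u-u'=u''-u'''\big\}.
$$

The right side of the second congruence in (15) is linear in $u$. Hence each component of an element of $Z$ lies in $Q\mathcal O$. It also has length at most $2Q\Delta\sqrt\nu$. By (8), the open balls of radius $Q\sqrt\nu/2$ around the points of $Q\mathcal O$ are disjoint. Comparing volumes, and using (7) and (13), we obtain

$$
|Z|\le(1+4\Delta)^{\nu J}=2^{O(n\log r/r^2)}. \tag{18}
$$

Read the $\nu J$ integer coordinates of an element of $\mathcal O^J$ as signed digits in a base more than twice as large as the absolute value of every coordinate occurring in $Z$. This defines an additive map $\psi:\mathcal O^J\to\mathbb Z$. Its values on $Z\setminus\{0\}$ are nonzero and have $\operatorname{poly}(n)$ bits. So some prime $q\le|Z|\operatorname{poly}(n)$ divides none of them. Put $N=2q(2H)^s$ and

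$$
z(u)=\big(\psi(\ell(u))\bmod q\big)+2q\sum_{j=1}^s u_j(2H)^{j-1},
$$

where the remainder is taken in $\{0,\dots,q-1\}$.

Suppose that $z(u)-z(u')-z(u'')+z(u''')=0$. The same signed sum of the four remainders is a multiple of $2q$ and has absolute value less than $2q$, so it vanishes. Applying this reasoning to the digits, from the lowest upwards, gives $u-u'=u''-u'''$. Thus

$$
\zeta=\ell(u)-\ell(u')-\ell(u'')+\ell(u''')
$$

belongs to $Z$ and satisfies $q\mid\psi(\zeta)$. By the choice of $q$, we have $\zeta=0$. The case $u''=u'''$ also shows that $z$ is injective.

Estimate (17) follows from (18). The set $Z$ is found by examining $|\Omega|^4=2^{O(n/r)}$ quadruples, and $q$ is found by trial. □

*Proof of the Theorem.* We first pass to rational data. Fix an embedding $\sigma_0$. For every $\xi$ and every $v\in\mathcal V$, the conjugates of $V(U(\xi))-v$ have absolute value at most $2^{\operatorname{poly}(n)}$. If this algebraic integer is nonzero, the product of these absolute values is at least $1$. Hence we can compute $\eta=2^{-\operatorname{poly}(n)}$ such that

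$$
V(U(\xi))\ne v\ \Longrightarrow\ |\sigma_0(V(U(\xi))-v)|\ge\eta .
$$

Round the values of $\sigma_0$ on the basis of $\mathcal O$, and extend the result to an additive map $\iota:\mathcal O\to\mathbb Q$. Put

$$
\tilde U_\beta(\xi)=\sum_i\iota(\lambda_{\beta i})\,\iota(\ell_\beta(\xi_i)).
$$

All coordinates involved have $\operatorname{poly}(n)$ bits, and the size of the polynomial $V$ does not depend on $n$. Therefore $\operatorname{poly}(n)$ bits of precision ensure that $V(\tilde U(\xi))-\iota(v)$ differs from $\sigma_0(V(U(\xi))-v)$ by less than $\eta/2$, for all $\xi$ and $v$. The polynomial

$$
F_v(U)=\big(V(U)-\iota(v)\big)^2-\eta^2/4
$$

has degree $e$, and $F_v(\tilde U(\xi))<0$ if and only if $V(U(\xi))=v$.

Identify $\Omega$ with $A=z(\Omega)$. By Proposition 7 and the additivity of $\iota$, the functions $\iota\circ\ell_\beta$ satisfy (1). Together with the numbers $\iota(\lambda_{\beta i})$ and the polynomial $F_v$, they form an instance of LR. By Proposition 6, the formula is satisfiable if and only if this instance has answer yes for some $v\in\mathcal V$.

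Suppose now that PTP($r$) with costs of degree $e$ can be solved in time $m^{(1-\varepsilon)r}L^{O(1)}$. Then satisfiability can be decided as follows.

1) Construct the field, the representatives, the set $\mathcal V$ and the numbering $z$.

2) For each $v\in\mathcal V$, form the instance of LR and apply Proposition 2.

3) Solve the resulting instances of PTP($r$), and accept if some optimal value is below its threshold.

Steps 1) and 2) take time $2^{O(n/\log r)}$ and produce at most that many instances. Each has $L=\operatorname{poly}(n)$ and $m=r(r-1)N$. Since $r/\rho=1+O(1/\log r)$ and $1/b\le\varepsilon$, estimate (17) gives

$$
r\log m\le\big(1+\varepsilon+O(1/\log r)\big)n .
$$

The total time is therefore at most $2^{(1-\varepsilon^2+O(1/\log r))n}$. For all $r$ beyond some $r_0(\varepsilon)$, this lies within the bound (11), which SETH excludes.

An instance of PTP($k$) is an instance of FP($k$) with $E=k(m+1)$ arcs, so the second assertion follows. □

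**Corollary 1.** *Let $\chi(r)$ be the infimum of the numbers $\chi$ such that, for every fixed $e$, PTP($r$) with costs of degree $e$ can be solved in time $m^{\chi}L^{O(1)}$. Under SETH, $\chi(r)/r\to1$ as $r\to\infty$. The same holds for FP($k$), with $E$ in place of $m$.*

*Proof.* Combine Proposition 1 and the Theorem. □

*Remark.* In the hard instances all but $(\log r)^{O(1)}$ of the production costs are quadratic, and every number has $(\log m)^{O(1)}$ bits. The remaining costs have a degree that grows as $\varepsilon\to0$, because they evaluate whole clauses. The proof therefore leaves open the best exponent when all costs are quadratic, and it gives no bound for small values of $r$.
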